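\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Why Does Regret-Loss Training Produce FTRL?\\
A Short Proof for Linear Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention models can be trained for online decision-making by using their own
regret as the loss. Park, Liu, Ozdaglar, and Zhang supported this approach with
an \emph{optimization} guarantee: for one layer of linear self-attention, all
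global minimizers of the expected squared regret compute the same explicit linear
map, whose projection is follow-the-regularized-leader (FTRL). We first give a
short proof of this theorem. Optimality and uniqueness both follow from one
orthogonality relation, with no differentiation. We then bound the learned step
size in every dimension and for every horizon. Finally, we make two points of the
original statement precise. Its optimal configuration needs a normalization, and
a diagonal covariance yields FTRL only on linearly transformed losses in general.
We characterize when the transformation can be dropped, and show by example that
it cannot always be.
\end{abstract}

\section{Introduction}

Large language models (LLMs) are often deployed as agents that act, receive
feedback, and act again. \emph{Regret}, the excess loss over the best fixed
decision in hindsight, is the usual measure of how well an agent uses such
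feedback. Park, Liu, Ozdaglar, and Zhang \cite{PLOZ} found simple loss sequences
on which pre-trained LLMs do poorly by this measure. They proposed to train on
regret itself, through an objective they named the \emph{regret-loss}.

The result they emphasize most is an optimization guarantee for this objective
(the theorem of \cite[Section 5.3]{PLOZ}). It identifies the global minimizers
among single-layer linear self-attention models and relates them to FTRL. A
classical algorithm thus arises from training that never sees a demonstration of
it.

The original proof eliminates parameters one block at a time. It differentiates
in a bias vector, substitutes the solution, expands the loss into six terms, and
evaluates a fourth-moment quadratic form. It finds the zeros of that form using a
singular value decomposition, a Jacobian determinant, and the inverse function
theorem. It then differentiates again in the remaining matrix. Since the outcome
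is a plain linear map, we ask:
\begin{center}
\emph{Can the optimality and uniqueness of this map be verified directly?}
\end{center}

\paragraph{Contributions.}
First, we prove the theorem from one observation: the regret of the candidate map
is orthogonal to every change in regret that the model can produce
(Theorem~\ref{thm:main}). This replaces all the steps above, needs slightly
weaker assumptions, and uses no result of \cite{PLOZ}. Second, we give two-sided
bounds on the learned step size, which \cite{PLOZ} estimates only as the dimension
tends to infinity (Proposition~\ref{prop:step}). Third, we show that the original
FTRL assertion is false if it is read as FTRL on the untransformed losses
(Proposition~\ref{prop:example}). For that reading, Theorem~\ref{thm:main} gives
a necessary and sufficient condition. Neither proposition is used in the proof of
the theorem.

\subsection{Related Work}

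\paragraph{Training with regret.}
The closest work is \cite{PLOZ}, which contains the theorem, the formula for the
optimum, and the only earlier proof we know. We keep three of its ideas: viewing
attention as a sum of quadratic polynomials, discarding odd terms by symmetry, and
flipping a sign to estimate the step size. Later work fine-tunes language models
on their own low-regret trajectories \cite{PCOZ}, and constructs stationary points
of the (swap-)regret loss on the simplex under Gaussian losses \cite{PO}. Our
subject, in contrast, is \emph{global} optimality in the original setting.

\paragraph{Linear attention \& in-context regression.}
For in-context linear regression, an optimal linear attention layer performs one
step of (preconditioned) gradient descent \cite{ACDS,MHM,ZFB}. Our method is
nearest to that of Mahankali, Hashimoto, and Ma \cite{MHM}. They write their loss
as a constant plus a squared distance from a candidate, by comparing gradients and
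using parity and rotation invariance. We obtain a decomposition of the same kind
for the regret-loss. The orthogonality between distinct pairs of samples that we
use is standard for $U$-statistics \cite{H}.

\paragraph{Preconditioning in online learning.}
Preconditioned online methods project in the norm associated with their
preconditioner \cite{DHS}. The model of \cite{PLOZ} learns a preconditioner but
projects in the Euclidean norm. Our counterexample rests on this mismatch.

\section{Preliminaries}

\paragraph{Notation.}
Fix integers $d\ge1$ and $T\ge2$, and a radius $R>0$. The norm $\|\cdot\|$ is
Euclidean, $\Pi:=\{\pi\in\R^d:\|\pi\|\le R\}$, and $\Proj_\Pi$ is the Euclidean
projection onto $\Pi$. For vectors $\ell_1,\ell_2,\ldots\in\R^d$, we write
$\ell_{1:t}:=(\ell_1,\dots,\ell_t)$, $S_t:=\ell_1+\dots+\ell_t$, and $S:=S_T$.
The sum $\sum_{i<t}$ runs over all pairs $1\le i<t\le T$.

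\subsection{Online Learning \& FTRL}

In round $t$, a learner picks $\pi_t$, observes $\ell_t$, and pays
$\langle\ell_t,\pi_t\rangle$. Its regret against $\Pi$ is
\[
\sum_{t=1}^T\langle\ell_t,\pi_t\rangle-\min_{\pi\in\Pi}\langle S,\pi\rangle
=\sum_{t=1}^T\langle\ell_t,\pi_t\rangle+R\|S\|.
\]
FTRL with an $L_2$-regularizer and step size $\eta>0$ plays
\begin{equation}\label{eq:ftrl}
\pi_{t+1}=\argmin_{\pi\in\Pi}
\Big\{\langle S_t,\pi\rangle+\frac{\|\pi\|^2}{2\eta}\Big\}
=\Proj_\Pi(-\eta S_t),
\end{equation}
where the second equality follows by completing the square.

\subsection{Linear Self-attention}

The model has parameters $\theta=(V,K,Q,v_c,k_c,q_c)$, with
$V,K,Q\in\R^{d\times d}$ and $v_c,k_c,q_c\in\R^d$. Given a fixed query
$c\in\R^d$, it outputs
\[
g_\theta(\ell_{1:t}):=\sum_{i=1}^t(V\ell_i+v_c)
\big((K\ell_i+k_c)^\top(Qc+q_c)\big).
\]
With $a:=K^\top(Qc+q_c)\in\R^d$ and $b:=k_c^\top(Qc+q_c)\in\R$, this reads
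\begin{equation}\label{eq:phi}
g_\theta(\ell_{1:t})=\sum_{i=1}^t\varphi_\theta(\ell_i),
\qquad \varphi_\theta(x):=(Vx+v_c)(a^\top x+b).
\end{equation}

\subsection{Training Objective: Regret-Loss}

As in \cite{PLOZ}, training uses $\pi_t=g_\theta(\ell_{1:t-1})$, and the
projection onto $\Pi$ is applied only afterwards. The objective is their
regret-loss with $N=1$ and $h(x)=x^2$:
\[
\cL(\theta):=\E\big[\Regret_\theta^2\big],
\qquad
\Regret_\theta=R\|S\|+\sum_{i<t}\langle\ell_t,\varphi_\theta(\ell_i)\rangle .
\]

\begin{assumption}[Training distribution]\label{ass}
The training losses $\ell_1,\dots,\ell_T$ are independent copies of a random
vector $Z$ that has the same law as $-Z$, with $\E\|Z\|^4<\infty$ and
$\Sigma:=\E[ZZ^\top]\succ0$. The support of $Z$ has positive Lebesgue measure.
\end{assumption}

This covers the setting of \cite{PLOZ}, where the losses are bounded and the
proof uses a density whose support contains a ball. It also covers Gaussian
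losses.

\section{What Does the Regret-Loss Select? An Orthogonality Argument}
\label{sec:results}

\subsection{Global Minimizers of the Regret-Loss}

Define the $d\times d$ matrices
\[
M:=\E\big[\|S\|\,\ell_1\ell_2^\top\big],
\qquad P:=R\,\Sigma^{-1}M\Sigma^{-1}.
\]

\begin{theorem}[Optimization guarantee of \cite{PLOZ}]\label{thm:main}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(1)] Every $\theta$ with $a=v_c=0$ and $bV=-P$ is a global minimizer of
$\cL$. In particular, one may take $V=-2R\,\Sigma^{-1}M\Sigma^{-1}$ and $b=1/2$.
\item[(2)] All global minimizers have the same output function:
$g_\theta(\ell_{1:t})=-PS_t$ for every $t$ and every input.
\item[(3)] Their projected output is FTRL with an $L_2$-regularizer on the losses
$P\ell_i$:
\begin{equation}\label{eq:learned}
\Proj_\Pi\big(g_\theta(\ell_{1:t})\big)
=\argmin_{\pi\in\Pi}
\Big\{\sum_{i=1}^t\langle P\ell_i,\pi\rangle+\frac{\|\pi\|^2}{2}\Big\}.
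\end{equation}
It equals the rule \eqref{eq:ftrl} on the losses $\ell_i$ themselves, for some
$\eta>0$, if and only if $P$ is a multiple of the identity. This is the case
whenever the coordinates of $Z$ are i.i.d.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is to write
$\Regret_\theta=r+U$, where $r$ is the regret of the map $-PS_t$ and $U$ is a
polynomial of degree at most three in the losses. Symmetry makes $r$ orthogonal to
the odd part of $U$, and the definition of $P$ makes it orthogonal to the rest.
Hence $\cL(\theta)=\E[r^2]+\E[U^2]$, which gives both (1) and (2).

\begin{remark}[Comparison with the original statement]
The statement in \cite{PLOZ} takes $V=-2P$ and does not specify $b$. Our proof
shows that $P\ne0$, so by (2) this configuration is optimal exactly when $b=1/2$.
The original statement also asserts equivalence to FTRL when $\Sigma$ is diagonal.
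In the sense of \eqref{eq:learned}, we prove this for every $\Sigma$. In the
stricter sense of \eqref{eq:ftrl}, it fails (Proposition~\ref{prop:example}). The
original proof of that assertion considers only $\Sigma=I$ with independent
coordinates, which it treats as interchangeable. The last sentence of (3) covers
this i.i.d.\ case.
\end{remark}

\begin{remark}[Several heads and other norms]
The proof of (1) and (2) uses only that $\varphi_\theta$ has degree at most two
and can equal $x\mapsto-Px$. A sum of several heads therefore has the same optimal
output function. The same proof applies when $\Pi$ is the ball of any norm, with
$\|S\|$ replaced by the dual norm of $S$.
\end{remark}

\subsection{Step Size and Regret of the Trained Model}

\begin{proposition}[Learned step size]\label{prop:step}
Suppose Assumption~\ref{ass} holds and the coordinates of $Z$ are i.i.d., with
variance $\sigma^2$ and fourth moment $\kappa\sigma^4$. Then $P=\eta I$, where
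\[
\frac{R}{\sigma\sqrt{(d+2)T+2\kappa-6}}\;\le\;\eta\;\le\;
\frac{R}{\sigma\sqrt{d(T-1)}}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:step}. On any sequence with $\|\ell_t\|\le G$,
the rule \eqref{eq:ftrl} has regret at most $R^2/(2\eta)+\eta TG^2$
\cite[Theorem 2.11]{SS}. So for a fixed training law as in
Proposition~\ref{prop:step}, the projected model has worst-case regret
$O(\sqrt T)$.

\subsection{A Diagonal Covariance Can Still Fail to Give Standard FTRL}

\begin{proposition}[Counterexample]\label{prop:example}
Let $d=2$, $T\ge2$, and $B:=5T$. There is a $Z$ satisfying Assumption~\ref{ass},
with values in $[-B,B]^2$, a density, independent coordinates, and $\Sigma=I$,
such that no matrix $H\succ0$ satisfies
\begin{equation}\label{eq:weighted}
\Proj_\Pi(-Px)=\argmin_{\pi\in\Pi}
\Big\{\langle x,\pi\rangle+\tfrac12\pi^\top H\pi\Big\}
\qquad\text{for all }x\in[-B,B]^2.
\end{equation}
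\end{proposition}

Thus the trained model can differ from FTRL on the untransformed losses already
in round two, even if the $L_2$-regularizer may be weighted. The proof is in
Appendix~\ref{app:example}.

\section{Concluding Remarks}

We derived the optimization guarantee for the regret-loss from one orthogonality
relation, determined when the optimum is standard FTRL, and bounded its step size.
The argument has the following limits.
\begin{itemize}
\item It needs the regret to be affine in $\varphi_\theta$. This fails when a
projection or a softmax is applied during training, as in \cite{PO}.
\item It describes the minimizers of the population loss, and does not show that
gradient descent finds them.
\item It does not address the separate results of \cite{PLOZ} on supervised
pre-training and on generalization.
\end{itemize}

\appendix

\section{Deferred Proofs for Section~\ref{sec:results}}

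\subsection{Deferred Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $\theta$ and let $\psi(x):=\varphi_\theta(x)+Px$, a polynomial map of degree
at most two. Then $\Regret_\theta=r+U$, where
\[
r:=R\|S\|-\sum_{i<t}\ell_t^\top P\ell_i,
\qquad
U:=\sum_{i<t}\langle\ell_t,\psi(\ell_i)\rangle .
\]
Note that $r$ does not depend on $\theta$. By Assumption~\ref{ass}, $r$ and every
monomial of $U$ are square integrable.

\medskip\noindent\textbf{Step 1. Proving $\E[rU]=0$.}
The monomials of $U$ have degree one, two, or three. Negating all the losses
preserves their joint law and fixes $r$, so the monomials of odd degree are
orthogonal to $r$. Those of degree two are entries of $\ell_t\ell_i^\top$ with
$i<t$, and
\[
\E\big[r\,\ell_t\ell_i^\top\big]
=RM-\E\big[\ell_t\ell_t^\top P\,\ell_i\ell_i^\top\big]
=RM-\Sigma P\Sigma=0 .
\]
Here $\E[\|S\|\ell_t\ell_i^\top]=M$ by exchangeability. Only the pair $(i,t)$
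survives from the sum in $r$, because any other pair is linear in a loss with
index outside $\{i,t\}$, and that loss is centered and independent of the rest.
Hence
\begin{equation}\label{eq:pyth}
\cL(\theta)=\E[r^2]+\E[U^2].
\end{equation}

\medskip\noindent\textbf{Step 2. Reading off the minimizers.}
If $a=v_c=0$ and $bV=-P$, then $\psi=0$, so $\theta$ is optimal by
\eqref{eq:pyth}. Such parameters exist: take $K=Q=0$, $v_c=0$, $q_c$ a unit
vector, $k_c=q_c/2$, and $V=-2P$. This proves (1).

It follows that every minimizer has $U=0$ almost surely. By continuity, the
polynomial $U$ then vanishes on the support of $\ell_{1:T}$. This set has positive
Lebesgue measure, so $U$ is the zero polynomial. Evaluating it at
$\ell_{1:T}=(x,y,0,\dots,0)$ gives $\langle y,\psi(x)\rangle=0$ for all $x,y$.
Thus $\psi=0$, which proves (2).

\medskip\noindent\textbf{Step 3. Identifying FTRL.}
Completing the square gives \eqref{eq:learned}. If this rule equals
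\eqref{eq:ftrl}, then small inputs, for which neither projection is active, give
$P=\eta I$. Conversely, if $P=\eta I$, the rules agree once we know that $\eta>0$.
Since $RM=\eta\Sigma^2$, it suffices to show that $\tr M>0$, which holds for every
$Z$ in Assumption~\ref{ass}. Indeed, with $W:=S_{T-1}$, exchangeability and the
symmetry $\ell_T\mapsto-\ell_T$ give
\begin{equation}\label{eq:flip}
(T-1)\tr M
=\E\big[\|W+\ell_T\|\,\langle W,\ell_T\rangle\big]
=\tfrac12\E\big[(\|W+\ell_T\|-\|W-\ell_T\|)\,\langle W,\ell_T\rangle\big].
\end{equation}
The two factors on the right have the same sign, and
$\E\langle W,\ell_T\rangle^2=(T-1)\tr(\Sigma^2)>0$. So \eqref{eq:flip} is
positive.

Finally, if the coordinates of $Z$ are i.i.d., then permuting them or changing
their signs preserves the law of $Z$. Hence $P$ commutes with all signed
permutation matrices, and is a multiple of the identity.
\end{proof}

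\subsection{Deferred Proof of Proposition~\ref{prop:step}}\label{app:step}

\begin{proof}
Let $W:=S_{T-1}$, $A:=\langle W,\ell_T\rangle^2$, and
$\rho:=\frac12(\|W+\ell_T\|+\|W-\ell_T\|)$, and read $0/0$ as $0$. Since
$\|W+\ell_T\|^2-\|W-\ell_T\|^2=4\langle W,\ell_T\rangle$, the right side of
\eqref{eq:flip} is $\E[A/\rho]$. We also have $RM=\eta\sigma^4I$ and
$\E A=(T-1)d\sigma^4$. Therefore
\[
\eta=R\,\frac{\E[A/\rho]}{\E A}.
\]

\medskip\noindent\textbf{Step 1. Upper bound.}
We have $\rho\ge\|W\|$ and $\E[A\mid W]=\sigma^2\|W\|^2$. So
$\E[A/\rho]\le\sigma^2\E\|W\|\le\sigma^3\sqrt{d(T-1)}$, as required.

\medskip\noindent\textbf{Step 2. Lower bound.}
Jensen's inequality for $y\mapsto y^{-1/2}$, under the probability measure with
density $A/\E A$, gives $\eta\ge R\,(\E[A\rho^2]/\E A)^{-1/2}$. The parallelogram
law gives $\rho^2\le\|W\|^2+\|\ell_T\|^2$. The coordinates of $S_n$ are
independent, with second moment $n\sigma^2$ and fourth moment
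$(n\kappa+3n(n-1))\sigma^4$, so
$\E\|S_n\|^4=nd\sigma^4((d+2)n+\kappa-3)$. Using this for $n=T-1$ and $n=1$,
\[
\frac{\E[A\rho^2]}{\E A}
\le\frac{\sigma^2\E\|W\|^4+(T-1)\sigma^2\E\|\ell_T\|^4}{(T-1)d\sigma^4}
=\sigma^2\big((d+2)T+2\kappa-6\big).\qedhere
\]
\end{proof}

\subsection{Deferred Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
Let $X$ be uniform on $[-B,B]$ with probability $p$ and uniform on $[-1/B,1/B]$
otherwise, where $p\in(0,3/B^2)$ is chosen so that $\E X^2=1$. Then
$\E|X|\le2/B$. Let $Y$ be independent of $X$ and uniform on $[-\sqrt3,\sqrt3]$,
and set $Z:=(X,Y)$. Then $\Sigma=I$, and the symmetry $Y\mapsto-Y$ makes $P$
diagonal.

\medskip\noindent\textbf{Step 1. Proving $P_{11}<P_{22}$.}
Fix $j\in\{1,2\}$. Let $w$ and $z$ be the $j$-th coordinates of $S_{T-1}$ and
$\ell_T$, and let $\xi$ be the other coordinate of $S$. These three variables are
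independent. With $\rho_\pm:=\sqrt{\xi^2+(w\pm z)^2}$, flipping the sign of $z$
as in \eqref{eq:flip} gives
\[
P_{jj}=\frac{R}{T-1}\,\E[\rho_+wz]
=\frac{2R}{T-1}\,\E\Big[\frac{w^2z^2}{\rho_++\rho_-}\Big].
\]
For $j=1$, use $\rho_++\rho_-\ge2|w|$ and $\E|w|\le(T-1)\E|X|$ to get
$P_{11}\le2R/(5T)$. For $j=2$, use $\rho_\pm\le|\xi|+\sqrt3\,T$, Jensen's
inequality, and $\E|\xi|\le T\,\E|X|\le2/5$ to get
\[
P_{22}\ge\frac{R}{2/5+\sqrt3\,T}\ge\frac{R}{2T}>P_{11}.
\]

\medskip\noindent\textbf{Step 2. Ruling out every $H$.}
Suppose \eqref{eq:weighted} holds. Small $x$ gives $P=H^{-1}$. Now take
$x=(B,B)$. Since $\|Px\|\ge BP_{22}>R$, the left side of \eqref{eq:weighted} is a
boundary point $\pi=-\alpha Px$ of $\Pi$, with $0<\alpha<1$. Optimality on the
right side requires $x+H\pi+\mu\pi=0$ for some $\mu\ge0$, that is,
$(1-\alpha)x=\mu\alpha Px$. This forces $P_{11}=P_{22}$, a contradiction.
\end{proof}

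If the training law is required to have the whole square $[-B,B]^2$ as its
support, mix it with a small weight of the uniform law on that square. Both
$\Sigma$ and $P$ stay diagonal. The strict inequalities $P_{11}<P_{22}$ and
$BP_{22}>R$ persist by continuity in the weight, so Step~2 still applies.

\end{document}
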